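\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{Adaptive estimation from the Exponential Radon Transform with erased lines: sharp rates and a correction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations can be lost before the adaptive pointwise rate $(\log n/n)^{(\beta-1)/(2\beta+1)}$ for the Exponential Radon Transform (ERT) breaks down. The transform of a function of Sobolev smoothness $\beta>1$, supported in the unit disc, is observed in Gaussian noise on $n$ uniformly random lines. An adversary who sees the lines, but not the noise, erases up to $m$ of them. At an interior point, this adds to the minimax rate and to the adaptive rate a term of exact order $(m/n)^{\kappa}$, where $\kappa=\min\{\beta-1,(2\beta-1)/4\}$. The lower bound for $\beta>3/2$ rests on a correction theorem of Lusin type. For non-zero attenuation, every smooth compactly supported function on the oriented lines meeting the open disc agrees, outside a set of arbitrarily small measure, with the ERT of a function supported in the disc and of any prescribed finite smoothness. For the classical Radon transform the same holds for even functions, and the rates are unchanged.
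\end{abstract}

\section{Introduction}

In Single Photon Emission Computed Tomography (SPECT), a camera records the radiation that leaves the body along straight lines, and one wants to recover the distribution $f$ of the tracer that emitted it. When the attenuation is a known constant $\mu$, the measurements can be converted into values of the exponential Radon transform
\begin{equation}\label{ert}
T_\mu f(\theta,s)=\int_{\R}e^{\mu \ell}f(s\theta+\ell\theta^\perp)\,d\ell,\qquad \theta\in \mathrm S^1,\ s\in\R .
\end{equation}
This transform was inverted by Tretiak and Metz \cite{TM}, and its range was described by Kuchment and Lvin \cite{KL}; see also \cite{Nat}. In practice some measurements are unusable, for instance because a detector fails, and the statistician does not choose which ones.

Minimax rates for the classical Radon transform with noisy data and random design go back to Korostelev and Tsybakov \cite{KT}, and Cavalier \cite{Cav} constructed a locally adaptive estimator. For the ERT and Sobolev smoothness $\beta>1$, Abhishek \cite{A} obtained the pointwise minimax rate $n^{-(\beta-1)/(2\beta+1)}$. Abhishek and Arya \cite{AA}, whose article is our starting point, showed that the rate becomes $(\log n/n)^{(\beta-1)/(2\beta+1)}$ when $\beta$ is unknown. Brenner Miguel and Steck \cite{BS} later proved the analogous upper and lower bounds for density estimation. These estimators all use a complete sample. For incomplete Radon data there are descriptions of reconstruction artifacts \cite{BFJQ}, stability estimates \cite{CDR} and instability results \cite{KRS}, which depend on the geometry of a given set of lines. Adversarial corruption of finite-dimensional linear measurements is studied in \cite{HRAT}. We know of no earlier sharp bound in tomography that depends only on the proportion of missing lines.

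We show that the rate of \cite{AA} survives the erasure of $m$ of the $n$ lines, chosen without sight of the noise, if and only if
\begin{equation}\label{threshold}
\frac mn=\begin{cases}
O\big((\log n/n)^{1/(2\beta+1)}\big), & 1<\beta\le 3/2,\\[1mm]
O\big((\log n/n)^{4(\beta-1)/(4\beta^2-1)}\big), & \beta\ge 3/2 .
\end{cases}
\end{equation}
The two cases come from two ways of erasing a set of lines of measure about $\varepsilon$. The first is to erase all lines that pass within distance $\varepsilon$ of the point of interest. This hides a bump of height $\varepsilon^{\beta-1}$. The second is to hide a needle of fixed length and width $\sqrt\varepsilon$. Such a needle can have height $\varepsilon^{(2\beta-1)/4}$, which is larger when $\beta>3/2$. Most of its transform lies in two squares of side about $\sqrt\varepsilon$, but analyticity in $\theta$ forces a tail in almost every direction. Our main task is to cancel this tail exactly, outside a set of measure $O(\varepsilon)$, while changing the Sobolev norm by only a constant factor.

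The cancellation is done by a correction theorem (Theorem \ref{thm:corr}). Its model is Alberti's Lusin type theorem for gradients \cite{Alb}. The device of multiplying repeatedly by rapidly oscillating functions that are constant off a small set comes from Menshov's correction theorem, and related constructions give functions with small support and small spectrum \cite{NO}. Here the constraint is non-local, it couples the two orientations of each line, and high Sobolev norms must be controlled at the right scale.

Section 2 fixes the model. Section 3 constructs the estimators. Section 4 contains the correction theorem, the resulting sharp uncertainty principle for $T_\mu$ (Theorem \ref{thm:up}) and the statistical lower bounds. Two lemmas are proved in the appendix.

\section{Set-up and definitions}

Fix $\mu\in\R$ and write $T=T_\mu$. We put $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$, and we use $z=(\varphi,s)$ as coordinates on the cylinder $\mathrm S^1\times\R$. Derivatives, distances and the measure $|\cdot|$ refer to these coordinates. Thus $Z=\mathrm S^1\times[-1,1]$ has measure $4\pi$.

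Let $B_1$ be the closed unit disc, and fix a point $x_0$ with $|x_0|<1$. Let $\widetilde f(\xi)=\int f(x)e^{-\ii x\cdot\xi}dx$ and $\|f\|_\beta^2=\int(1+|\xi|^2)^\beta|\widetilde f(\xi)|^2d\xi$. For fixed $L_0,L>0$ and for $\beta>1$, we work with the classes of \cite{AA},
\[
\mathcal F_\beta=\{f:\R^2\to\R:\ \operatorname{supp}f\subset B_1,\ \|f\|_\beta\le L_0,\ \|f\|_\infty\le L\}.
\]
The complete sample is
\begin{equation}\label{model}
Y_i=Tf(z_i)+\sigma X_i,\qquad i=1,\dots,n .
\end{equation}
The $z_i=(\varphi_i,s_i)$ are uniform on $Z$, the $X_i$ are standard normal, and all these variables are independent. The constants $\mu$, $\sigma>0$, $L_0$ and $L$ are known.

\begin{definition}
Let $0\le m\le n$ be an integer. An $m$-erasure rule assigns measurably to each design $(z_1,\dots,z_n)$ a set $S\subset\{1,\dots,n\}$ with at least $n-m$ elements. An estimator $\hat f$ is a function of $(z_i,Y_i)_{i\in S}$. Its maximal risk is
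\[
R_{n,m}(\hat f,\beta)=\sup_{S}\ \sup_{f\in\mathcal F_\beta}E_f\big(\hat f-f(x_0)\big)^2 ,
\]
where the first supremum is over all $m$-erasure rules.
\end{definition}

The case $m=0$ is the problem of \cite{AA}. Our rates will be
\[
\phi_{n,m,\beta}=n^{-\frac{\beta-1}{2\beta+1}}+\Big(\frac mn\Big)^{\kappa(\beta)},\qquad
\psi_{n,m,\beta}=\Big(\frac{\log n}{n}\Big)^{\frac{\beta-1}{2\beta+1}}+\Big(\frac mn\Big)^{\kappa(\beta)},
\]
where
\[
\kappa(\beta)=\min\Big\{\beta-1,\ \frac{2\beta-1}4\Big\}.
\]

\begin{definition}
The map $\iota(\varphi,s)=(\varphi+\pi,-s)$ reverses the orientation of a line. We put $d(z,z')=\min\{|z-z'|,|z-\iota z'|\}$. A real function $g$ on an $\iota$-invariant set of lines is even if $g\circ\iota=g$. It is admissible if $\mu\neq0$, or if $\mu=0$ and $g$ is even.
\end{definition}

Note that $(T_\mu f)\circ\iota=T_{-\mu}f$. Throughout, $\chi$ is a fixed smooth even function with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The constants $c,C$ may change from line to line. They may depend on $\mu,\sigma,L_0,L,x_0$ and on the smoothness indices.

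We recall two facts. Let $F\in H^\beta(\R^2)$, $\beta>1$, be supported in $\{|x|\le2\}$. Then $g=TF$ vanishes for $|s|>2$, so we may regard it as a function on the torus $\Omega=[0,2\pi)\times[-\pi,\pi)$. First,
\begin{equation}\label{smooth}
\|g\|_{H^{\beta+1/2}(\Omega)}\le C\|F\|_\beta .
\end{equation}
For $\mu=0$ this is the classical smoothing estimate in both variables \cite[Section II.5]{Nat}. For general $\mu$, expand $e^{\mu x\cdot\theta^\perp}=\sum_k c_k(x)e^{\ii k\varphi}$. Then $TF=\sum_ke^{\ii k\varphi}T_0(c_kF)$, and the $c_k$ with all their derivatives decay rapidly in $k$ on bounded sets. By interpolation, $C$ is locally bounded in $\beta$. Second, if $\widetilde g$ is the Fourier transform of $g$ in $s\in\R$, the inversion formula \cite{TM}, \cite[Section II.6]{Nat} gives
\begin{equation}\label{inv}
F(0)=\frac1{8\pi^2}\int_0^{2\pi}\int_{|\tau|>|\mu|}|\tau|\,\widetilde g(\varphi,\tau)\,d\tau\,d\varphi .
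\end{equation}
The integral converges absolutely by \eqref{smooth}.

\section{Adaptive strategy with erased lines}

We fit local polynomials to the data on a partition that is coarse wherever many lines are missing. We then apply filtered backprojection with a bandwidth that depends on the direction. Dyadic squares are the half-open squares obtained by repeatedly quartering $\Omega$, and $\delta_Q$ is the side of $Q$. The following standard estimate is proved in the appendix.

\begin{Lemma}\label{lem:poly}
Let $M\ge2$ be an integer and $1<\beta<M-\frac12$. For $g\in H^{\beta+1/2}(\Omega)$, let $e_Q$ be the distance in $L^\infty(Q)$ from $g$ to the polynomials of degree less than $M$. For any family of disjoint dyadic squares,
\[
\sum_Q\delta_Q^{1-2\beta}e_Q^2\le C\|g\|^2_{H^{\beta+1/2}(\Omega)},
\]
with $C$ locally bounded in $\beta$.
\end{Lemma}

Our first theorem is deterministic. The measure $\nu_0$ represents the complete design, and $\nu$ represents what is left of it.

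\begin{theorem}\label{thm:lin}
Let $M\ge2$ be an integer and $1<\beta<M-\frac12$. There is a power of two $N=N(M)$ with the following property. Let $h=2^{-j}\pi$ for an integer $j\ge0$. Let $\nu\le\nu_0$ be Borel measures on $\Omega$ such that $(\nu_0-\nu)(\Omega)\le\varepsilon$ and
\begin{equation}\label{regular}
\tfrac12|P|\le\nu_0(P)\le2|P|\quad\text{for every dyadic square $P$ of side $h/N$.}
\end{equation}
Then there is a bounded function $a$ on $\Omega$ such that
\[
\int a^2d\nu\le Ch^{-3},\qquad \Big|F(0)-\int a\,TF\,d\nu\Big|\le C\big(h^{\beta-1}+\varepsilon^{\kappa(\beta)}\big)\|F\|_\beta
\]
for all $F\in H^\beta$ supported in $\{|x|\le 2\}$. The constant $C$ is locally bounded in $\beta$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the partition.} A polynomial $p$ of degree less than $M$ satisfies $|\nabla p|\le C\delta_Q^{-1}\sup_Q|p|$ on $Q$. So we can fix $N$ such that $|p|\ge\frac12\sup_Q|p|$ throughout at least one of the $N^2$ equal subsquares of $Q$. Call a dyadic square $Q$ with $\delta_Q\ge h$ \emph{full} if each of these subsquares $P$ has $\nu(P)\ge|P|/4$. On a full square,
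\begin{equation}\label{full}
|Q|\sup_Qp^2\le16N^2\int_Qp^2d\nu .
\end{equation}
If $Q$ is not full, then $(\nu_0-\nu)(Q)\ge|Q|/(4N^2)$ by \eqref{regular}.

If $\varepsilon\ge\pi^2/(4N^2)$, take $a=0$ and use the Sobolev embedding. Otherwise the four squares of side $\pi$ are full. Starting from them, split a square whenever its side exceeds $h$ and all four of its children are full. This ends in a partition $\mathcal Q$ of $\Omega$ into full squares. Let $U$ be the union of those with side larger than $h$. Each of them has a child that is not full, so
\begin{equation}\label{packing}
|U|\le16N^2\varepsilon,\qquad \delta_Q\le4N\sqrt\varepsilon\quad(Q\in\mathcal Q,\ Q\subset U).
\end{equation}
We claim that
\begin{equation}\label{I}
I:=\sum_{Q\in\mathcal Q}\int_Q\frac{\delta_Q^{2\beta+1}}{(\delta_Q+|s|)^4}\,dz\le C\big(h^{2\beta-2}+\varepsilon^{2\kappa(\beta)}\big).
\end{equation}
The squares of side $h$ contribute at most $Ch^{2\beta-2}$. If $\beta\ge3/2$, the integrand on $U$ is at most $\delta_Q^{2\beta-3}\le C\varepsilon^{\beta-3/2}$, so $U$ contributes at most $C\varepsilon^{\beta-1/2}$. If $\beta<3/2$, the integrand is at most $|s|^{2\beta-3}$, so $U$ contributes at most
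\[
\int_{|s|\le\varepsilon}|s|^{2\beta-3}dz+\varepsilon^{2\beta-3}|U|\le C\varepsilon^{2\beta-2}.
\]
This proves \eqref{I}.

\textbf{Step 2: the bandwidth.} For $0<\delta\le\pi$ let
\[
K_\delta(s)=\frac1{8\pi^2}\int_{|\tau|>|\mu|}|\tau|\chi(\delta\tau)e^{-\ii\tau s}d\tau .
\]
Two integrations by parts bound the corresponding integral over all of $\R$ by $C(\delta+|s|)^{-2}$, and the part with $|\tau|\le|\mu|$ is bounded. Hence $|K_\delta(s)|\le C(\delta+|s|)^{-2}$ for $|s|\le\pi$.

The circle $\{s=0\}$ is a line of the dyadic grid. Let $\delta(\varphi)$ be the larger of the sides of the two squares of $\mathcal Q$ lying immediately above and below $(\varphi,0)$. Put $K(\varphi,s)=K_{\delta(\varphi)}(s)$. Let $(\varphi,s)\in Q\in\mathcal Q$. If $Q$ touches $\{s=0\}$ then $\delta_Q\le\delta(\varphi)$, and otherwise $\delta_Q\le|s|$. In both cases
\begin{equation}\label{Kbound}
|K(\varphi,s)|\le C(\delta_Q+|s|)^{-2}.
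\end{equation}
Write $g=TF$. By \eqref{inv}, the Cauchy--Schwarz inequality and \eqref{smooth},
\begin{align*}
\Big|F(0)-\int_\Omega Kg\,dz\Big|&\le C\int_0^{2\pi}\!\!\int_{|\tau|>1/\delta(\varphi)}|\tau||\widetilde g|\,d\tau\, d\varphi\\
&\le C\|F\|_\beta\Big(\int_0^{2\pi}\delta(\varphi)^{2\beta-2}d\varphi\Big)^{1/2}.
\end{align*}
The last integral is at most the sum of $\delta_Q^{2\beta-1}$ over the squares touching $\{s=0\}$, and this sum is at most $16I$.

\textbf{Step 3: the weights.} By \eqref{full}, on each $Q\in\mathcal Q$ there is a unique polynomial $a$ of degree less than $M$ such that $\int_Qap\,d\nu=\int_QKp\,dz$ for all $p$ of degree less than $M$. Taking $p=a$ and using \eqref{full} again gives $\|a\|_{L^2(Q,\nu)}\le4N\|K\|_{L^2(Q)}$. By \eqref{Kbound},
\[
\int a^2d\nu\le C\int_\Omega(h+|s|)^{-4}dz\le Ch^{-3}.
\]
On each $Q$, subtract from $g$ its best polynomial approximation. Since $\nu(Q)\le2|Q|$, we obtain
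\[
\Big|\int ag\,d\nu-\int_\Omega Kg\,dz\Big|\le C\sum_Q\|K\|_{L^2(Q)}\delta_Qe_Q\le CI^{1/2}\Big(\sum_Q\delta_Q^{1-2\beta}e_Q^2\Big)^{1/2}.
\]
By Lemma \ref{lem:poly} and \eqref{smooth}, this is at most $CI^{1/2}\|F\|_\beta$. Step 2 and \eqref{I} complete the proof.
\end{proof}

We now define the estimators, choosing linear weights by optimal recovery as in \cite{Don}. For $\beta>1$ and $t\ge1$ let
\[
r_\beta(t)=\min_{\mathbf a\in\R^S}\Big\{\sup_{f\in\mathcal F_\beta}\Big|\sum_{i\in S}a_iTf(z_i)-f(x_0)\Big|+\sigma t\Big(\sum_{i\in S}a_i^2\Big)^{1/2}\Big\}.
\]
The objective is convex and coercive. Let $\hat f_{\beta,t}=\sum_{i\in S}a_iY_i$, where $\mathbf a$ is the minimizer of least norm. For known $\beta$ we use $\bar f_\beta$, the projection of $\hat f_{\beta,1}$ onto $[-L,L]$.

For unknown $\beta$ we use Lepski's method \cite{Lep}, in the form of intersecting confidence intervals \cite{GN}. Put $t_n=2\sqrt{\log n}$ and $\beta_j=1+j/\log n$ for $1\le j\le n$. Let $J_j$ be the closed interval with centre $\hat f_{\beta_j,t_n}$ and radius $r_{\beta_j}(t_n)$. Take the largest $j$ for which $J_1\cap\dots\cap J_j$ is non-empty, and let $f^*$ be the projection of the midpoint of this intersection onto $[-L,L]$. The estimator $f^*$ uses neither $\beta$ nor $m$ nor the erasure rule.

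\begin{theorem}\label{thm:upper}
Let $\mathcal B\subset(1,\infty)$ be compact. There is a constant $C$ such that, for all large $n$, all $0\le m\le n$ and all $\beta\in\mathcal B$,
\[
R_{n,m}(\bar f_\beta,\beta)\le C\phi_{n,m,\beta}^2,\qquad R_{n,m}(f^*,\beta)\le C\psi_{n,m,\beta}^2 .
\]
\end{theorem}

\begin{proof}
For $f\in\mathcal F_\beta$ put $F=f(x_0+\cdot)$. Then
\begin{equation}\label{shift}
TF(\varphi,s)=e^{-\mu x_0\cdot\theta^\perp}Tf(\varphi,s+x_0\cdot\theta).
\end{equation}
The points $z_i'=(\varphi_i,s_i-x_0\cdot\theta_i)$ are uniform on the set $D=\{|s+x_0\cdot\theta|\le1\}\subset\Omega$, which has measure $4\pi$. The function $TF$ vanishes outside $D$. Let $\nu_0$ be Lebesgue measure on $\Omega\setminus D$ plus a mass $4\pi/n$ at each $z_i'$. Define $\nu$ in the same way, keeping only the indices $i\in S$. Then $(\nu_0-\nu)(\Omega)\le4\pi m/n$.

Let $\mathcal G$ be the event that $\frac12|P|\le\nu_0(P)\le2|P|$ for all dyadic squares of side at least $n^{-2/5}$. Since $E\nu_0(P)=|P|$, Bernstein's inequality and a union bound show that $\mathcal G$ fails with probability at most $Cn\exp(-cn^{1/5})$.

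On $\mathcal G$, apply Theorem \ref{thm:lin} with $h$ within a factor two of $(t^2/n)^{1/(2\beta+1)}$, where $1\le t\le t_n$. This is allowed for large $n$, because $h\ge\frac12n^{-1/3}$. The weights $a_i=\frac{4\pi}ne^{-\mu x_0\cdot\theta_i^\perp}a(z_i')$ satisfy
\[
\sum_{i\in S}a_iTf(z_i)=\int a\,TF\,d\nu,\qquad \sum_{i\in S}a_i^2\le \frac{C}{nh^3}.
\]
Hence, on $\mathcal G$ and uniformly for $\beta$ in a neighbourhood of $\mathcal B$,
\begin{equation}\label{rbound}
r_\beta(t)\le C\Big\{(t^2/n)^{\frac{\beta-1}{2\beta+1}}+(m/n)^{\kappa(\beta)}\Big\}.
\end{equation}
The set $S$ and the weights depend only on the design. So, given the design, the mean squared error of $\bar f_\beta$ is at most $r_\beta(1)^2$. Off $\mathcal G$ the error is at most $2L$. This proves the first bound.

Given the design, with probability at least $1-2ne^{-t_n^2/2}=1-2/n$, the weights of all the $\hat f_{\beta_j,t_n}$ satisfy $|\sum a_iX_i|\le t_n(\sum a_i^2)^{1/2}$. Let $\beta_k$ be the largest grid point not exceeding $\beta$. The classes $\mathcal F_\beta$ decrease in $\beta$, so on this event $f(x_0)\in J_1\cap\dots\cap J_k$. Therefore $|f^*-f(x_0)|\le2r_{\beta_k}(t_n)$. The exponents in \eqref{rbound} are Lipschitz in $\beta$, we have $\beta-\beta_k\le1/\log n$, and $m/n$ is either $0$ or at least $1/n$. Thus $r_{\beta_k}(t_n)\le C\psi_{n,m,\beta}$ on $\mathcal G$. The exceptional events contribute $O(1/n)$ to the risk, and $1/n\le\psi_{n,m,\beta}^2$.
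\end{proof}

\section{A correction theorem and lower bounds}

The next lemma produces a transform that reproduces a given function, up to a Taylor remainder, on most of a small square and is very small away from it. It is proved in the appendix. It will matter that the constant in (b) does not depend on $\gamma$, and that the power of $\rho$ in (d) does not depend on $M$.

\begin{Lemma}\label{lem:local}
For integers $b,M\ge2$ there is $C=C(\mu,b,M)$ with the following property. Let
\[
0<\gamma\le\tfrac1{10},\qquad 0<r\le\bar r\le\gamma^C/C,\qquad r^4\le\rho\le\tfrac1{10}.
\]
Let $Q$ be an open coordinate square of side $r$ with centre $z_0=(\varphi_0,s_0)$, where $|s_0|\le1-3\gamma$. There is a Borel set $E_Q$ with $|E_Q|\le C\rho r^2$ such that the following holds.

Let $g\in C^M(Q\cup\iota Q)$ be admissible, with $|\partial^\alpha g|\le\bar r^{-|\alpha|}$ for $|\alpha|\le M$. Then there are a real $f\in C^\infty(\R^2)$ supported in $\{|x-s_0\theta_0|\le3\gamma\}$ and admissible functions $\Phi,e$ on the cylinder. The function $\Phi$ is smooth on $Q\cup\iota Q$ and zero elsewhere. The function $e$ is smooth and vanishes for $|s|\ge|s_0|+3\gamma$. For $|\alpha|\le M$ and $0\le\beta\le b$,
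\begin{enumerate}
\item[(a)] $Tf=\Phi+e$ outside $E_Q$;
\item[(b)] $|\partial^\alpha(g-\Phi)|\le C(r/\bar r)^Mr^{-|\alpha|}$ on $Q\cup\iota Q$;
\item[(c)] $|\partial^\alpha e(z)|\le C\gamma^{-C}\rho\,r^{-|\alpha|}(1+d(z,z_0)/r)^{-M-3}$;
\item[(d)] $\|f\|_\infty+r^{\beta-1/2}\|f\|_\beta\le C\gamma^{-C}\rho^{-3b-7}$.
\end{enumerate}
\end{Lemma}

Iterating the lemma removes both errors.

\begin{theorem}\label{thm:corr}
Let $b\ge2$ be an integer, $M=9b+24$ and $0<R<1$. There are $C,r_*>0$, depending only on $\mu,b,R$, with the following property. Let $r\le r_*$ be such that $\pi/r$ is an integer, let $z_*\in Z$, and put $\omega(z)=1+d(z,z_*)/r$. There is a Borel set $E\subset Z$ with $|E|\le r^2$ such that, for every admissible $g\in C^M(Z)$ vanishing for $|s|\ge R$, some $f\in H^b$ supported in $B_1$ satisfies
\[
Tf=g\quad\text{on }Z\setminus E
\]
and, for $0\le\beta\le b$,
\begin{equation}\label{corrnorm}
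\|f\|_\infty+r^{\beta-1/2}\|f\|_\beta\le C\max_{|\alpha|\le M}\ \sup_Z\ r^{|\alpha|}\omega^M|\partial^\alpha g| .
\end{equation}
In particular, every such $g$ agrees with an exponential Radon transform outside a set of arbitrarily small measure.
\end{theorem}

\begin{proof}
We may assume that the maximum in \eqref{corrnorm} is at most $1$. Put $A=3b+7$, so that $M=3A+3$. We shall choose an integer $\Lambda\ge2$, then a number $\rho_0\le\frac1{10}$, and finally $r_*$. For $k\ge0$ set
\[
r_k=\Lambda^{-k}r,\qquad \gamma_k=\frac{1-R}{10(k+1)^2},\qquad R_0=R,\qquad R_{k+1}=R_k+4\gamma_k .
\]
Then $R_k<1$ for all $k$. The \emph{cells of generation $k$} are the open squares of the grid $r_k\mathbb Z^2$ on the cylinder. Since $\pi/r$ is an integer, $\iota$ matches these cells in pairs.

\textbf{Step 1: the induction.} We construct admissible functions $g_k$, with $g_0=g$, that vanish for $|s|\ge R_k$, are $C^M$ on each cell of generation $k$, and satisfy there
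\begin{equation}\label{ind}
|\partial^\alpha g_k|\le\Lambda^{-k(M-1)}r_k^{-|\alpha|}\omega^{-M},\qquad|\alpha|\le M .
\end{equation}
Suppose that $g_k$ is given. Let $\mathcal Q_k$ contain one cell from each pair of generation $k+1$ that meets $\{|s|<R_k\}$. For $Q\in\mathcal Q_k$ with centre $z_Q$, put $\omega_Q=\omega(z_Q)$. On $Q\cup\iota Q$ we have $\frac12\le\omega/\omega_Q\le2$. Define
\[
c_Q=2^M\Lambda^{-k(M-1)}\omega_Q^{-M},\qquad \rho_Q=\rho_02^{-k}\omega_Q^{-3}.
\]
Apply Lemma \ref{lem:local} to $g_k/c_Q$, with $(r_{k+1},r_k,\gamma_k,\rho_Q)$ in place of $(r,\bar r,\gamma,\rho)$. Its hypotheses hold for all $k$ once $r_*$ is small. Indeed, $r_k\le2^{-k}r_*$ while $\gamma_k$ decays polynomially, and $\omega_Q\le5/r$ gives $\rho_Q\ge\rho_02^{-k}r^3/125\ge r_{k+1}^4$. Multiply the resulting functions by $c_Q$ and call them $f_Q,\Phi_Q,e_Q$. Each $f_Q$ is supported in $\{|x|\le R_{k+1}\}$. Set
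\[
g_{k+1}=g_k-\sum_{Q\in\mathcal Q_k}(\Phi_Q+e_Q).
\]
This function has the required support, symmetry and piecewise smoothness.

By (b), on every cell of generation $k+1$,
\[
\Big|\partial^\alpha\Big(g_k-\sum_Q\Phi_Q\Big)\Big|\le \frac{4^MC}{\Lambda}\,\Lambda^{-(k+1)(M-1)}r_{k+1}^{-|\alpha|}\omega^{-M}.
\]
Fix $\Lambda\ge2\cdot4^MC$. Next, we have
\[
\omega(z)\le\omega_Q\Big(1+\frac{d(z,z_Q)}{r_{k+1}}\Big),\qquad \sum_{Q\in\mathcal Q_k}\Big(1+\frac{d(z,z_Q)}{r_{k+1}}\Big)^{-3}\le C .
\]
So (c) gives
\[
\sum_Q|\partial^\alpha e_Q|\le C\gamma_k^{-C}2^{-k}\rho_0\,\Lambda^{-k(M-1)}r_{k+1}^{-|\alpha|}\omega^{-M}.
\]
Since $\gamma_k^{-C}2^{-k}$ is bounded, we can choose $\rho_0$ such that $C\gamma_k^{-C}2^{-k}\rho_0\le\frac12\Lambda^{1-M}$ for all $k$. Adding the two bounds proves \eqref{ind} for $k+1$.

\textbf{Step 2: the exceptional set.} Let $E$ consist of the grid lines of all generations in $Z$ and of all the sets $E_Q$. It does not depend on $g$. We have
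\begin{equation}\label{count}
\sum_{Q\in\mathcal Q_k}\omega_Q^{-3}r_{k+1}^2\le8\int\omega^{-3}dz\le Cr^2 .
\end{equation}
Hence $|E|\le C\rho_0r^2\sum_k2^{-k}$, which is at most $r^2$ if $\rho_0$ is small enough.

\textbf{Step 3: convergence.} By \eqref{count} and $M-3A=3$,
\[
\sum_{Q\in\mathcal Q_k}c_Q\rho_Q^{-A}\le C\Lambda^{-k(M-1)}2^{kA}\Lambda^{2k}\le C\Lambda^{-2Ak}.
\]
So (d) yields
\[
\sum_{Q\in\mathcal Q_k}\big(\|f_Q\|_\infty+r^{\beta-1/2}\|f_Q\|_\beta\big)\le C\gamma_k^{-C}\Lambda^{-k(2A-b)},
\]
and this is summable in $k$. Thus $f=\sum_k\sum_{Q\in\mathcal Q_k}f_Q$ converges uniformly and in $H^b$, and it satisfies \eqref{corrnorm}. By (a), outside $E$ we have $g-\sum_{j<k}\sum_{Q\in\mathcal Q_j}Tf_Q=g_k$. By \eqref{ind}, the right side tends to zero.
\end{proof}

We can now determine how large a function can be at $x_0$ if its transform vanishes outside a small set.

\begin{theorem}\label{thm:up}
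Let $\beta>1$ and $0<\varepsilon\le1$. Let $\mathcal M_\beta(\varepsilon)$ be the supremum of $|f(x_0)|$ over all real $f$ supported in $B_1$ with $\|f\|_\beta\le1$ and $|\{Tf\ne0\}|\le\varepsilon$. There are $c,C>0$, independent of $\varepsilon$, such that
\[
c\,\varepsilon^{\kappa(\beta)}\le\mathcal M_\beta(\varepsilon)\le C\varepsilon^{\kappa(\beta)} .
\]
\end{theorem}

\begin{proof}
For the upper bound, put $F=f(x_0+\cdot)$. By \eqref{shift}, $|\{TF\neq0\}|\le\varepsilon$. Apply Theorem \ref{thm:lin} with $\nu_0$ equal to Lebesgue measure and $\nu$ its restriction to $\{TF=0\}$, and let $h\to0$. The lower bound needs two examples.

\textbf{The bump.} Let $\eta$ be smooth and supported in $B_1$, with $\eta(0)=1$. For $h<1-|x_0|$ put
\begin{equation}\label{bump}
f_h(x)=h^{\beta-1}\eta\big((x-x_0)/h\big).
\end{equation}
Then $\|f_h\|_\beta\le\|\eta\|_\beta$. The function $Tf_h$ vanishes outside $\{|s-x_0\cdot\theta|\le h\}$, a set of measure $4\pi h$. Hence $\mathcal M_\beta(\varepsilon)\ge c\varepsilon^{\beta-1}$.

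\textbf{The needle.} Let $b=\lceil\beta\rceil$, $\gamma=(1-|x_0|)/4$ and $R=|x_0|+3\gamma$. Let $z_*$ be the line through $x_0$ with $\varphi=0$. Take $M$, $r\le\min\{r_*,\gamma\}$ and $\omega$ as in Theorem \ref{thm:corr}. Choose $v\in C_c^\infty(-1,1)$ with $v^{(M+1)}(0)=1$, and define
\[
f_0\big(x_0+(y,t)\big)=v^{(M+1)}(y/r)\,\chi(t/\gamma).
\]
This function is supported in $\{|x|<R\}$. It has $f_0(x_0)=1$ and $\|f_0\|_\beta\le Cr^{1/2-\beta}$.

The derivative $\partial^\alpha Tf_0$ is a finite sum of terms $r^{-j}\int v^{(M+1+j)}(y/r)G\,d\ell$ with $j\le|\alpha|$, where $G(\varphi,s,\ell)$ is smooth and independent of $r$. Along the line, $dy/d\ell=-\sin\varphi$. When $|\sin\varphi|\ge r$ we integrate by parts $M+1$ times. This gives
\[
|\partial^\alpha Tf_0|\le Cr^{-|\alpha|}(1+|\sin\varphi|/r)^{-M-1}.
\]
Every line $z$ that meets the support of $f_0$ satisfies
\begin{equation}\label{near}
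|\sin\varphi|\le d(z,z_*)\le C(|\sin\varphi|+r).
\end{equation}
Hence $|\partial^\alpha Tf_0|\le Cr^{-|\alpha|}\omega^{-M-1}$ for $|\alpha|\le M$.

For $N\ge1$, consider the tail
\[
g=\Big(1-\chi\Big(\frac{\sin\varphi}{Nr}\Big)\Big)Tf_0 .
\]
It is admissible, and $\omega\ge N$ on its support. So $|\partial^\alpha g|\le CN^{-1}r^{-|\alpha|}\omega^{-M}$, with $C$ independent of $N$ and $r$. Theorem \ref{thm:corr} gives $f_1$ with $Tf_1=g$ outside $E$ and
\[
\|f_1\|_\infty+r^{\beta-1/2}\|f_1\|_\beta\le C/N .
\]
Fix $N$ such that $C/N\le\frac12$, and put $f=f_0-f_1$. Then $f(x_0)\ge\frac12$ and $\|f\|_\beta\le Cr^{1/2-\beta}$. Outside $E$ we have $Tf=\chi(\sin\varphi/(Nr))Tf_0$. By \eqref{near}, this vanishes unless $d(z,z_*)\le Cr$. Thus $|\{Tf\ne0\}|\le Cr^2$. Choose an allowed $r$ comparable to a sufficiently small multiple of $\sqrt\varepsilon$ and normalize $f$. We obtain $\mathcal M_\beta(\varepsilon)\ge c\varepsilon^{(2\beta-1)/4}$.
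\end{proof}

\begin{remark}
No choice of needle avoids the tail. For compactly supported $f$, the Fourier transform of $Tf$ in $s$ is real analytic in $\varphi$. So if $Tf(\varphi,\cdot)$ vanishes for infinitely many directions, then $f=0$. In our example the open set $\{Tf\ne0\}$ has small measure. We make no claim about the measure of its closure.
\end{remark}

The last theorem shows that neither bound of Theorem \ref{thm:upper} can be improved.

\begin{theorem}\label{thm:lower}
Let $\beta>1$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all large $n$ and all $0\le m\le n$, every estimator satisfies $R_{n,m}(\hat f,\beta)\ge c\,\phi_{n,m,\beta}^2$.
\item[(b)] Let $\beta'>\beta$ and let $m=m_n$ be any sequence with $0\le m_n\le n$. If $R_{n,m}(\hat f_n,\beta')=O(\psi^2_{n,m,\beta'})$, then
\[
\liminf_{n\to\infty}\psi_{n,m,\beta}^{-2}R_{n,m}(\hat f_n,\beta)>0 .
\]
\end{enumerate}
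\end{theorem}

\begin{proof}
Let $m\ge1$. By Theorem \ref{thm:up} and the Sobolev embedding, there is $f\in\mathcal F_\beta$ with $f(x_0)\ge c(m/n)^{\kappa(\beta)}$ and $|\{Tf\ne0\}|\le m/n$. The expected number of design points in $\{Tf\ne0\}$ is at most $m/(4\pi)$. So with probability at least $\frac12$ there are at most $m$ of them. Use the rule that erases them in this case and erases nothing otherwise. In the first case, the remaining data are the same under $f$ as under the zero function. Since $u^2+(u-f(x_0))^2\ge f(x_0)^2/2$ for all real $u$,
\begin{equation}\label{lowerm}
R_{n,m}(\hat f,\beta)\ge f(x_0)^2/8\ge c(m/n)^{2\kappa(\beta)} .
\end{equation}

For the other term, use the rule that erases nothing and the two-point argument of Brown and Low \cite{BL}. Compare the zero function with $c_1f_h$, where $f_h$ is the bump \eqref{bump} and $c_1>0$ is small enough that $c_1f_h\in\mathcal F_\beta$. Let $P_0,P_1$ be the two laws of the data and $\mathcal R_0,\mathcal R_1$ the corresponding risks. We have $|Tf_h|\le Ch^\beta$, and $Tf_h$ vanishes outside a set of measure $4\pi h$. Hence
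\[
V:=E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\Big(E\exp\frac{c_1^2\,Tf_h(z_1)^2}{\sigma^2}\Big)^n\le\exp\big(Cc_1^2nh^{2\beta+1}\big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cri}
c_1h^{\beta-1}\le|E_1\hat f-c_1h^{\beta-1}|+|E_1\hat f|\le\sqrt{\mathcal R_1}+\sqrt{V\mathcal R_0}.
\end{equation}
For $h=n^{-1/(2\beta+1)}$ the quantity $V$ is bounded. Then \eqref{lowerm} and \eqref{cri} prove (a).

For (b), take $h=(\log n/n)^{1/(2\beta+1)}$, so that $V\le n^{Cc_1^2}$. For those $n$ with $(m/n)^{\kappa(\beta)}\ge h^{\beta-1}$, the claim follows from \eqref{lowerm}. For the other $n$ we have $\psi_{n,m,\beta}\le2h^{\beta-1}$. Both exponents in the definition of $\psi$ increase strictly with $\beta$. So for these $n$ we also have $\psi_{n,m,\beta'}\le Cn^{-c_2}h^{\beta-1}$, where $c_2=c_2(\beta,\beta')>0$. Since $0\in\mathcal F_{\beta'}$, the hypothesis gives $\mathcal R_0\le C\psi^2_{n,m,\beta'}$. If $c_1$ is small enough, then $\sqrt{V\mathcal R_0}=o(h^{\beta-1})$, and \eqref{cri} yields $\mathcal R_1\ge ch^{2\beta-2}$.
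\end{proof}

\begin{corollary}
Let $\beta>1$ and $m=m_n$. If \eqref{threshold} holds, then
\[
R_{n,m}(f^*,\beta)=O\Big((\log n/n)^{\frac{2\beta-2}{2\beta+1}}\Big).
\]
If \eqref{threshold} fails, no sequence of estimators satisfies this bound, even when $\beta$ is known.
\end{corollary}

\begin{proof}
Condition \eqref{threshold} says that $(m/n)^{\kappa(\beta)}=O((\log n/n)^{(\beta-1)/(2\beta+1)})$. Apply Theorems \ref{thm:upper} and \ref{thm:lower}(a).
\end{proof}

\begin{remark}
For $\beta=2$, the proportion of lines that may be lost is of order $(\log n/n)^{4/15}$. Bumps alone would suggest the larger value $(\log n/n)^{1/5}$. The bound \eqref{lowerm} does not use the law of the noise, and it also holds for exact data. The upper bounds do use the assumption that the erasure rule cannot see the noise.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Put $\varsigma=\beta+\frac12\in(1,M)$. Split the Fourier series of $g$ into dyadic blocks $g_j$, $j\ge0$, with spectrum in $\{|\xi|\le2^j\}$ and $\sum_j4^{j\varsigma}\|g_j\|_2^2\le C\|g\|_{H^\varsigma}^2$. Let $G_j$ be the convolution on $\R^2$ of the periodic function $|g_j|$ with $4^j(1+2^j|z|)^{-3}$. Then $\|G_j\|_{L^2(\Omega)}\le C\|g_j\|_2$. Since $g_j$ is reproduced by a Schwartz kernel at scale $2^{-j}$,
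\[
|g_j(z')|+2^{-jM}|\nabla^Mg_j(z')|\le CG_j(z)\qquad\text{if }|z-z'|\le2^{1-j}.
\]
If $2^j\delta_Q\le1$, a Taylor polynomial approximates $g_j$ on $Q$ with error at most $C(2^j\delta_Q)^M\delta_Q^{-1}\|G_j\|_{L^2(Q)}$. If $2^j\delta_Q>1$, then $\sup_Q|g_j|\le C2^j\|G_j\|_{L^2(Q)}$. Therefore
\[
\delta_Q^{1-\varsigma}e_Q\le C\sum_j\min\big\{(2^j\delta_Q)^{M-\varsigma},(2^j\delta_Q)^{1-\varsigma}\big\}\,2^{j\varsigma}\|G_j\|_{L^2(Q)} .
\]
The minima have a bounded sum over $j$. Apply the Cauchy--Schwarz inequality in $j$, and then sum over the disjoint squares.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
In this proof, $X\lesssim Y$ means $X\le C\gamma^{-C}Y$, where $C$ depends only on $\mu,b,M$ and on the orders of differentiation and decay involved. In the end only finitely many orders are used, and they are determined by $b$ and $M$.

By a rotation we may assume that $\varphi_0=0$. Write points of the plane as $(s_0+y,t)$. For $|\varphi|\le\pi/4$ and $|s|\le1$, the line $(\varphi,s)$ has the equation $y=p+qt$, where
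\[
\zeta=(p,q)=(s/\cos\varphi-s_0,\ -\tan\varphi).
\]
This change of coordinates sends $z_0$ to $0$. Its derivatives of each order, and those of its inverse, are bounded uniformly in $s_0$. In these coordinates,
\begin{equation}\label{lino}
T_{\pm\mu}f(\zeta)=\int W_\pm(\zeta,t)f(s_0+p+qt,t)\,dt,\qquad W_\pm=\frac{e^{\pm\mu(t/\cos\varphi-s\tan\varphi)}}{\cos\varphi}.
\end{equation}
In particular, $W_\pm(0,t)=e^{\pm\mu t}$. On $Q$ put $g_+=g$ and $g_-=g\circ\iota$.

\textbf{Step 1: matching Taylor polynomials.} Suppose first that $\mu\neq0$. Let $t_j=j\gamma/(2M)$ for $1\le j\le2M$. Consider the square matrix with entries $t_j^{\,l}e^{\pm\mu t_j}$, whose rows are indexed by the sign and by $0\le l<M$. By Rolle's theorem, a non-trivial real combination of the $2M$ functions $t^le^{\pm\mu t}$ has fewer than $2M$ real zeros. So the matrix is invertible. Its determinant is an entire function of $\gamma$ with no zero in $(0,1]$, so the inverse has norm $\lesssim1$. If $\mu=0$, then $g_+=g_-$ and $W_+=W_-$. In that case we keep one sign and the nodes $t_1,\dots,t_M$, and the same conclusion holds for the Vandermonde matrix.

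For real polynomials $P_j(y)=\sum_{k<M}c_{jk}y^k$, put
\[
\Phi_\pm(\zeta)=\sum_jW_\pm(\zeta,t_j)P_j(p+qt_j).
\]
For $0\le l\le k<M$, the Taylor coefficient of $p^{k-l}q^l$ in $\Phi_\pm$ is
\[
\binom kl\sum_jt_j^{\,l}e^{\pm\mu t_j}c_{jk}
\]
plus a linear combination, with bounded coefficients, of the $c_{jk'}$ with $k'<k$. By induction on $k$, we can therefore choose $|c_{jk}|\lesssim\bar r^{-k}$ such that all derivatives of $g_\pm-\Phi_\pm$ of order less than $M$ vanish at $z_0$.

Let $\Phi$ equal $\Phi_+$ on $Q$, $\Phi_-\circ\iota$ on $\iota Q$, and zero elsewhere. On $Q\cup\iota Q$, its derivatives of order $M$ are $\lesssim\bar r^{1-M}$. They are thus at most $\bar r^{-M}$, because $\bar r\le\gamma^C/C$. Taylor's formula now gives (b), with a constant independent of $\gamma$.

\textbf{Step 2: definition of $f$.} Let $Q'$ be the open square concentric with $Q$ and of side $(1-\rho)r$. Choose $\vartheta\in C_c^\infty(Q)$ equal to $1$ on $Q'$, with $|\partial^\alpha\vartheta|\le C_\alpha(\rho r)^{-|\alpha|}$. Fix a real $\eta\in C_c^\infty(-1,1)$ with integral $2\pi$. Let $w$ be the $2\pi$-periodic function equal to $1-\rho^{-1}\eta(y/\rho)$ on $[-\pi,\pi]$. It has mean zero, and its Fourier coefficients satisfy $|w_k|\le C_N(1+\rho|k|)^{-N}$ for every $N$. Define
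\[
\lambda=\frac1{\rho^2r},\qquad v_j(\zeta)=\vartheta(\zeta)P_j(p+qt_j),\qquad u(\zeta)=\sum_jv_j(\zeta)\,w\big(\lambda(p+qt_j)\big).
\]
Let $E'$ consist of $\overline Q\setminus Q'$ and of the points of $Q$ at which $w(\lambda(p+qt_j))\ne1$ for some $j$. For fixed $q$, the latter points occupy a set of $p$ of length at most $C\rho r$. So $E_Q=E'\cup\iota E'$ has measure at most $C\rho r^2$. It does not depend on $g$.

The functions $v_j$ and $u$ are supported in $\{|\zeta|\le Cr\}$. They satisfy $|\partial^\alpha v_j|\lesssim(\rho r)^{-|\alpha|}$ and $|\partial^\alpha u|\lesssim\rho^{-1}(\rho^3r)^{-|\alpha|}$. Hence, for every multi-index $\nu$ and every $N$,
\begin{align}
|\partial^\nu\widetilde v_j(\xi)|&\lesssim r^{2+|\nu|}(1+\rho r|\xi|)^{-N},\label{vhat}\\
|\partial^\nu\widetilde u(\xi)|&\lesssim\rho^{-1}r^{2+|\nu|}(1+\rho^3r|\xi|)^{-N}.\label{uhat}
\end{align}
Set
\begin{equation}\label{deff}
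f(s_0+y,t)=\frac{\chi(y/\gamma)\chi(t/\gamma)}{4\pi^2}\int_\R|\tau|\big(1-\chi(r\tau)\big)\,\widetilde u(\tau,\tau t)\,e^{\ii\tau y}d\tau .
\end{equation}
This function is real and smooth, and it has the required support. In the integral we have $r|\tau|\ge1$, and \eqref{uhat} gives
\begin{equation}\label{tder}
\big|\partial_t^l[\widetilde u(\tau,\tau t)]\big|\lesssim(r|\tau|)^l\rho^{-1}r^2(1+\rho^3r|\tau|)^{-N}.
\end{equation}
It follows that $\|f\|_\infty\lesssim\rho^{-7}$. For $l\in\{0,b\}$, Plancherel's theorem in $y$ gives
\[
\|f\|_l^2\lesssim\rho^{-2}r^4\int|\tau|^{2+2l}(1+\rho^3r|\tau|)^{-2N}d\tau\lesssim\rho^{-11-6l}r^{1-2l}.
\]
Interpolation between $l=0$ and $l=b$ proves (d).

\textbf{Step 3: lines with $|\sin\varphi|\ge\frac12$.} Insert \eqref{deff} in \eqref{ert}. Each derivative in $(\varphi,s)$ costs a factor $\lesssim|\tau|$. The phase $\tau y$ is linear in $\ell$, with slope $-\tau\sin\varphi$. By \eqref{tder}, each derivative of the amplitude in $\ell$ costs a factor $\lesssim r|\tau|$. So each integration by parts in $\ell$ gains a factor $r$. After $N_1$ of them, for $|\alpha|\le M$,
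\[
|\partial^\alpha Tf|\lesssim r^{N_1}\rho^{-1}r^2(\rho^3r)^{-2-|\alpha|}\le r^{N_1-|\alpha|}\rho^{-7-3M}.
\]
Take $N_1=M+3+4(8+3M)$. Since $\rho\ge r^4$, we obtain
\begin{equation}\label{far}
|\partial^\alpha Tf|\lesssim\rho\,r^{M+3-|\alpha|}\qquad\text{for }|\sin\varphi|\ge\tfrac12 .
\end{equation}

\textbf{Step 4: lines with $|\varphi|\le\pi/4$, in both orientations.} Insert \eqref{deff} in \eqref{lino} and substitute $\xi=(\tau,\tau t)$, so that $d\xi=|\tau|\,d\tau\,dt$. This gives
\[
T_{\pm\mu}f(\zeta)=\frac1{4\pi^2}\int a_\pm(\zeta,\xi)\,\widetilde u(\xi)\,e^{\ii\zeta\cdot\xi}d\xi,
\]
where, with $t=\xi_2/\xi_1$,
\[
a_\pm(\zeta,\xi)=\big(1-\chi(r\xi_1)\big)\,W_\pm(\zeta,t)\,\chi\big((p+qt)/\gamma\big)\,\chi(t/\gamma).
\]
The symbol $a_\pm$ is real and even in $\xi$. It is homogeneous of degree zero for $|\xi_1|>2/r$, and it satisfies
\begin{equation}\label{symbol}
|\partial_\zeta^\alpha\partial_\xi^\nu a_\pm|\lesssim(r^{-1}+|\xi|)^{-|\nu|}.
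\end{equation}
Since $w$ has mean zero,
\[
u=\sum_j\sum_{k\ne0}w_k\,v_j\,e^{\ii\zeta\cdot\xi_{jk}},\qquad \xi_{jk}=k\lambda(1,t_j).
\]
Put $N_2=4M+7$. Write $a_\pm(\zeta,\xi_{jk}+\xi)$ as its Taylor polynomial in $\xi$ of degree less than $N_2$, plus a remainder $\varrho^\pm_{jk}(\zeta,\xi)$. Then $T_{\pm\mu}f=\Psi_\pm+e_\pm$, where
\begin{align*}
\Psi_\pm&=\sum_{j}\sum_{k\ne0}w_ke^{\ii\zeta\cdot\xi_{jk}}\sum_{|\nu|<N_2}\frac{(-\ii)^{|\nu|}}{\nu!}\,\partial_\xi^\nu a_\pm(\zeta,\xi_{jk})\,\partial^\nu v_j(\zeta),\\
e_\pm&=\sum_{j}\sum_{k\ne0}w_ke^{\ii\zeta\cdot\xi_{jk}}H^\pm_{jk},\qquad H^\pm_{jk}(\zeta)=\frac1{4\pi^2}\int\varrho^\pm_{jk}(\zeta,\xi)\,\widetilde v_j(\xi)\,e^{\ii\zeta\cdot\xi}d\xi .
\end{align*}
The functions $\Psi_\pm$ belong to $C_c^\infty(Q)$. They are real, because the terms with $k$ and $-k$ are conjugate. Let $\Psi$ equal $\Psi_+$ on $Q$, $\Psi_-\circ\iota$ on $\iota Q$, and zero elsewhere. Define $e=Tf-\Psi$ on the whole cylinder. It is smooth and has the required support. If $\mu=0$, both $\Phi$ and $e$ are even.

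\textbf{Step 5: proof of (a).} On $Q'$ we have $\partial^\nu v_j=(1,t_j)^\nu P_j^{(|\nu|)}(p+qt_j)$. So for $l\ge1$, the terms of $\Psi_\pm$ with fixed $j,k$ and $|\nu|=l$ add up to a multiple of the $l$-th derivative of $a_\pm(\zeta,\cdot)$ at $\xi_{jk}$ in the direction $(1,t_j)$. This is the radial direction, and $|k|\lambda>2/r$. The derivative therefore vanishes by homogeneity. Moreover, $a_\pm(\zeta,\xi_{jk})=W_\pm(\zeta,t_j)$ on $Q$, because $t_j\le\gamma$ and $|p+qt_j|\le Cr\le\gamma$. Hence
\[
\Psi_\pm=\sum_jW_\pm(\zeta,t_j)P_j(p+qt_j)\,w\big(\lambda(p+qt_j)\big)\qquad\text{on }Q'.
\]
On $Q\setminus E'$ all the factors $w$ equal $1$. Thus $\Psi=\Phi$ outside $E_Q$, which is (a).

\textbf{Step 6: proof of (c).} For $|\nu|\le M+3$ we have, uniformly in $j$ and $k$,
\begin{equation}\label{rem}
|\partial_\zeta^\alpha\partial_\xi^\nu\varrho^\pm_{jk}|\lesssim r^{|\nu|}(|\xi|/\lambda)^{N_2-|\nu|}\le r^{|\nu|}\rho^{N_2-M-3}(1+\rho r|\xi|)^{N_2}.
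\end{equation}
For $|\xi|\le\lambda/2$, the first inequality follows from Taylor's formula and \eqref{symbol}, since $|\xi_{jk}|\ge\lambda\ge1/r$. For $|\xi|>\lambda/2$, it follows by applying \eqref{symbol} to the symbol and to its Taylor polynomial separately. The second inequality uses $|\xi|/\lambda=\rho\cdot\rho r|\xi|$.

Differentiate $H^\pm_{jk}$ under the integral sign. If $|\zeta|>r$, also integrate by parts $M+3$ times in $\xi$. By \eqref{vhat} and \eqref{rem},
\begin{align*}
(1+|\zeta|/r)^{M+3}|\partial^\alpha H^\pm_{jk}(\zeta)|&\lesssim\rho^{N_2-M-3}(\rho r)^{-|\alpha|}\int\frac{r^2\,d\xi}{(1+\rho r|\xi|)^{3}}\\
&\lesssim\rho^{N_2-M-5}(\rho r)^{-|\alpha|}.
\end{align*}
We have $(\rho r)^{-1}\le\lambda$, and $\sum_{k\neq0}|w_k|(|k|\lambda)^{|\alpha|}\le C\rho^{-1-3M}r^{-|\alpha|}$ for $|\alpha|\le M$. Since $N_2-4M-6=1$, summing over $j$ and $k$ gives
\[
|\partial^\alpha e_\pm(\zeta)|\lesssim\rho\,r^{-|\alpha|}(1+|\zeta|/r)^{-M-3}.
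\]
As $d(z,z_0)\le C|\zeta|$, this proves (c) for the lines of $Z$ with $|\varphi|\le\pi/4$ and for their images under $\iota$. On the rest of $Z$ we have $|\sin\varphi|\ge\frac12$ and $e=Tf$. Since $d(z,z_0)$ is bounded on $Z$, (c) follows there from \eqref{far}. Outside $Z$ the function $e$ vanishes.
\end{proof}

\end{document}
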